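# Existence and Minimal Dimension of Stable Koopman Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which smooth discrete-time contracting systems have an exact stable Koopman model, and how many observables the model needs. No invertibility or nonresonance is assumed. On compact invariant neighbourhoods of the equilibrium, a model exists if and only if an iterate of the map satisfies a local rank condition, and it can then be chosen $C^\infty$. For diffeomorphisms we compute the least dimension of a $C^k$ model exactly. For other maps we give upper and lower bounds, both attained. Over all contracting diffeomorphisms of $\mathbb R^n$, the worst-case dimension is exactly $\lceil 2n^2/3\rceil$ for $C^2$ observables, against $n$ for $C^1$ observables. We find its sharp asymptotics for every $k$.

## I. Introduction

A convenient way to identify a stable nonlinear model is to learn observables that evolve under a stable linear system. Anyone using this model class faces two questions: does it contain the true system, and how many observables are required?

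Fan, Yi, Rye, Shi and Manchester [1, Theorem 1], building on [3], address the first question through contraction. They show that an immersion into a stable linear system yields a contraction metric. They also state a converse: a contracting map with a continuous inverse has such an immersion, of dimension $n$, on each compact invariant set. The extended version [2, Theorem 5] states this for $C^1$ observables under additional growth conditions. We shall see that having a continuous inverse is neither necessary nor sufficient.

For diffeomorphisms, much is known about embeddings of dimension $n$. Hartman [4] gives a $C^1$ linearization, and Sternberg [5] a smooth one in the absence of resonances. Both extend to the basin of attraction [6], [7]. With resonances, sufficient conditions for $C^k$ linearization are due to Kondratiev and Samovol [8]; see also [9] and the recent work of Kogelbauer and de la Llave [10].

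Less is known when these conditions fail. For flows near an attracting equilibrium, Kvalheim and Arathoon [11] reduce the existence of a global embedding to that of a local one. Adjoining resonant monomials turns a normal form into a linear system, an idea going back to Dulac and developed by Gaeta [12], but the resulting dimension need not be minimal. Belabbas [13] counts observables in the different setting where the state itself is part of the lifting. None of these works determines the least dimension of a $C^k$ embedding or characterizes the noninvertible maps that admit one.

We make three contributions.

- **C1** We replace the invertibility assumption of [1] by a necessary and sufficient condition, and obtain $C^\infty$ embeddings with $C^\infty$ left inverses (Theorem 1).
- **C2** We compute the least dimension of a $C^k$ model for every contracting diffeomorphism, and bound it sharply for every other contracting map (Theorem 1 and Proposition 1).
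- **C3** We determine the worst-case dimension for diffeomorphisms, exactly for $k\le3$ and asymptotically for every finite $k$ (Theorem 2).

Section II sets up the problem. Section III proves the main theorem from a result on normal forms, which is established in Section IV. Sections V and VI treat the worst case and continuous time, and Section VII gives examples.

*Notation.* $Df$ is the Jacobian of $f$, and $f^t$ is its $t$-th iterate. Unless stated otherwise, $k\in\{1,2,\dots,\infty\}$. Polynomials, scalar observables and eigenvectors may be complex, while models are real.

## II. Problem Definition and Background

Consider the discrete-time (DT) system
$$x(t+1)=f(x(t)),\qquad f\in C^\infty(\mathbb R^n,\mathbb R^n),\quad f(0)=0. \tag{1}$$
Call $\mathcal X\subset\mathbb R^n$ *admissible* if it is forward invariant, is the closure of its interior, and has $0$ as an interior point. The conditions of [1] on a map $\phi:\mathbb R^n\to\mathbb R^N$ are:

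- **D1** $\phi\circ f=A\phi$ on $\mathcal X$ for a Schur stable matrix $A$.
- **D2** $D\phi$ has full column rank on $\mathcal X$.

In [1], **D2** also includes uniform bounds on $D\phi^\top D\phi$. These are automatic for $C^1$ maps on compact sets, and we do not claim them on unbounded sets.

**Definition 1.** A *$C^k$ Koopman model* of dimension $N$ on $\mathcal X$ consists of a $C^k$ map $\phi$ satisfying **D1** and a $C^k$ map $\phi^L:\mathbb R^N\to\mathbb R^n$ with $\phi^L\circ\phi=\mathrm{id}$ on $\mathcal X$. The least such $N$ is denoted $N_k(\mathcal X)$, and is $\infty$ if there is no model.

On an admissible set, a model satisfies **D2** and reproduces every trajectory as $x(t)=\phi^L(A^t\phi(x(0)))$.

### A. Contraction analysis

System (1) is *contracting* if there is a continuous metric $M$ with $a_1I\preceq M\preceq a_2I$, $a_1>0$, such that
$$Df(x)^\top M(f(x))\,Df(x)\preceq(1-\beta)M(x)$$
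for some $\beta\in(0,1)$. We use only two consequences: $J:=Df(0)$ is Schur stable, and $f^t\to0$ uniformly on compact sets. The closures of balls about $0$ in the distance of $M$ are admissible, so every compact set lies in a compact admissible set.

### B. Normal forms

A *normal form* is a polynomial map $F:\mathbb R^d\to\mathbb R^d$ fixing $0$ such that $DF(0)$ is invertible and Schur stable, and $F$ commutes with the semisimple part $S$ of $DF(0)$. We use the following classical result.

**Sternberg's theorem** ([5]; in this form, [15, Proposition 5.1]). *Near a fixed point with invertible, Schur stable Jacobian, a $C^\infty$ map is $C^\infty$ conjugate to a normal form.*

Choose complex linear coordinates with $u_l\circ S=\lambda_lu_l$. The *weight* of a monomial $u^a$ is $\operatorname{wt}(u^a)=-\log|\lambda^a|$. Let $w_1<\dots<w_r$ be the distinct weights of the coordinates. A coordinate of weight $w_i$ has *level* $i$, and $u_{\le i}$ denotes the coordinates of level at most $i$.

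Each $u_l\circ F$ has the same weight as $u_l$, so its nonlinear terms involve only lower levels. Hence $F$ has a polynomial inverse and induces a normal form on $u_{\le i}$. It commutes with the weighted dilations, so $F^t\to0$ uniformly on compact sets.

Let $\mathcal B$ be a small closed ball about $0$ in a norm that $DF(0)$ contracts, and let $\mathcal C$ be the closure of $\mathcal B\setminus F(\mathcal B)$. This compact set avoids $0$, and every $u\ne0$ can be written as
$$u=F^t(u'),\quad u'\in\mathcal C,\qquad t\to+\infty\text{ as }u\to0,\quad t\to-\infty\text{ as }|u|\to\infty. \tag{2}$$

Write $\mathcal Kg=g\circ F$ for the Koopman operator. On the finite-dimensional space $P_\mu=\operatorname{span}\{u^a:\lambda^a=\mu\}$, composition with $S^{-1}F$ is unipotent. Its logarithm $\mathcal L$ is therefore a derivation of the polynomial algebra, nilpotent on each $P_\mu$, and
$$\mathcal K=\mu\exp\mathcal L\quad\text{on }P_\mu. \tag{3}$$

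Now let $d$ be the number of nonzero eigenvalues of $J$, counted with multiplicity. Our criterion is:

- **R** For some $s\ge1$, $\operatorname{rank}Df^s(x)=d$ for all $x$ near $0$.

It holds whenever $\det J\neq0$. The finite-time reduction to an invariant manifold used in the next proof is due to Burden, Revzen and Sastry [14].

**Lemma 1.** *Let (1) be contracting and satisfy **R**. There are a normal form $F$ on $\mathbb R^d$, an open set $V\ni0$ with $F(V)\subset V$, and smooth maps $\sigma:\mathbb R^d\to\mathbb R^n$, $\theta:\mathbb R^n\to\mathbb R^d$ fixing $0$, such that*
$$\theta\circ f=F\circ\theta\ \text{ on }\mathbb R^n,\qquad f\circ\sigma=\sigma\circ F,\quad\theta\circ\sigma=\mathrm{id}\ \text{ on }V.$$
*Each compact set is mapped into $\sigma(V)$ by $f^t$ for all large $t$.*

*Proof.* By the rank theorem, $f^s$ is a submersion from a neighbourhood $U$ of $0$ onto an embedded $d$-manifold $\Sigma$. Its tangent space at $0$ is $\operatorname{im}J^s$, on which $J$ is invertible. The map $f$ sends the neighbourhood $f^s(U\cap f^{-1}(U))$ of $0$ in $\Sigma$ into $\Sigma$.

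Sternberg's theorem gives a parameterization $\sigma$ of $\Sigma$ near $0$ with $f\circ\sigma=\sigma\circ F$. Take a small forward invariant ball $V$ and extend $\sigma|_V$ smoothly to $\mathbb R^d$. The last assertion follows from $f^t=f^s\circ f^{t-s}$. Finally, put $\theta=F^{-t}\circ(\sigma|_V)^{-1}\circ f^t$, which is locally independent of large $t$. ∎

### C. Two invariants

Let $I_{k,i}$ be the span of the monomials whose factor in $u_{\le i}$ has weight greater than $kw_i$. Put $I_k=\sum_iI_{k,i}$, so that $I_\infty=0$. This inequality is Samovol's condition $S(k)$; see [9], [10].

The space $I_k$ contains no linear monomial. Each $I_{k,i}$ is invariant under $\mathcal K$ and $\mathcal L$, because these operators replace a coordinate by monomials of equal weight in coordinates of no higher level.

**Definition 2.** For an eigenvalue $\mu$ of $DF(0)$, let $E_\mu=\ker(DF(0)-\mu)$. For $j\ge0$, let
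$$W_{\mu,j}=\{v\in E_\mu:\ Dp(0)v=0\text{ for all }p\in P_\mu\text{ with }(\mathcal K-\mu)^jp\in I_k\}.$$
The *resonant dimension* is
$$\nu_k=\sum_\mu\sum_{j\ge0}\dim W_{\mu,j}. \tag{4}$$

By (3), one may replace $(\mathcal K-\mu)^j$ by $\mathcal L^j$. The spaces $W_{\mu,j}$ decrease from $E_\mu$ to $0$, so (4) is a finite computation in linear algebra. Without resonances, $\nu_k=d$.

**Definition 3.** The *depth* $m_k(\mathcal X)$ is the least $m\ge0$ for which some $C^k$ map $h:\mathbb R^n\to\mathbb R^n$ satisfies
$$h\circ f^{m+1}=f^m\quad\text{on }\mathcal X. \tag{5}$$
It is $\infty$ if there is no such $m$.

Thus the depth is the number of steps after which the motion can be reversed. Diffeomorphisms have depth zero.

## III. Existence Criterion for Discrete-time Koopman Models

**Theorem 1.** *Let (1) be contracting.*

1. *If a $C^1$ map satisfies **D1** and **D2** near $0$, in any dimension, then **R** holds.*
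2. *Conversely, if **R** holds, every compact admissible set has finite depth and carries a $C^\infty$ Koopman model.*
3. *If **R** holds, then for every admissible $\mathcal X$, compact or not,*
$$\nu_k+m_k(\mathcal X)\ \le\ N_k(\mathcal X)\ \le\ \nu_k+n\,m_k(\mathcal X). \tag{6}$$

*In particular, if $f$ is a diffeomorphism, then $N_k(\mathcal X)=\nu_k$ for every admissible $\mathcal X$, including $\mathbb R^n$.*

The proof uses the following result, proved in Section IV.

**Proposition 1.** *Let $F$ be a normal form.*

(a) *Suppose that $\psi\circ F=B\psi$ near $0$, where $\psi$ is $C^k$, $D\psi(0)$ is injective and $B$ is invertible. Then, for all $\mu$ and $j$, the matrix $B$ has at least $\dim W_{\mu,j}$ Jordan blocks at $\mu$ of size greater than $j$. Hence $B$ has size at least $\nu_k$.*

(b) *$F$ has a $C^k$ Koopman model $(\psi,B,\psi^L)$ on $\mathbb R^d$ of dimension $\nu_k$, in which $B$ and $DF(0)$ have the same set of eigenvalues.*

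*Proof of Theorem 1.* Whenever **D1** holds, change basis so that $A=\operatorname{diag}(A_1,A_0)$ and $\phi=(\phi_1,\phi_0)$, with $A_1$ invertible and $A_0$ nilpotent. Let $s$ be the nilpotency index of $A_0$, with $s=0$ if this block is absent.

*Necessity of **R**.* Since $A_1^nD\phi_1(0)=D\phi_1(0)J^n$, the map $D\phi_1(0)$ vanishes on $\ker J^n$, which has dimension $n-d$. By **D2**, $D\phi_0(0)$ is injective on that space. Hence $\operatorname{rank}D\phi_0\ge n-d$ near $0$.

For $t=\max(s,1)$, differentiating $\phi_0\circ f^t=0$ gives $\operatorname{rank}Df^t\le d$ near $0$. The reverse inequality holds near $0$ because $\operatorname{rank}J^t\ge d$. This proves part 1.

*Lower bound in (6).* Take a $C^k$ model on $\mathcal X$. We have
$$D\phi_0(0)D\sigma(0)DF(0)^s=A_0^sD\phi_0(0)D\sigma(0)=0,$$
so $D\phi_0(0)D\sigma(0)=0$. Therefore $\phi_1\circ\sigma$ has injective derivative at $0$. It intertwines $F$ and $A_1$ near $0$, so $A_1$ has size at least $\nu_k$ by Proposition 1(a).

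Next put $A^\#=\operatorname{diag}(A_1^{-1},0)$. Since $A^\#A^{s+1}=A^s$, the map $h(x)=\phi^L(A^\#\phi(x))$ satisfies (5) with $m=s$. Thus $A_0$ has size at least $s\ge m_k(\mathcal X)$.

*Upper bound in (6).* Let $h$ satisfy (5), and put $Y=f^m(\mathcal X)$. Then $f(Y)\subset Y$ and $h^t\circ f^t=\mathrm{id}$ on $Y$ for all $t\ge 0$.

The map $\theta$ is injective on $Y$. Indeed, if $\theta(y)=\theta(y')$, then for large $t$ the points $f^t(y)$ and $f^t(y')$ lie in $\sigma(V)$ and have the same image under $\theta$. They are therefore equal, and applying $h^t$ gives $y=y'$.

The open neighbourhood $V_0=F^m(V\cap\sigma^{-1}(\operatorname{int}\mathcal X))$ of $0$ satisfies $\sigma(V_0)\subset Y$. If $y\in Y$ and $F^t(\theta(y))\in V_0$, injectivity gives $f^t(y)=\sigma(F^t(\theta(y)))$. Take a smooth, locally finite partition of unity $(\chi_t)_{t\ge0}$ subordinate to the cover $(F^{-t}(V_0))_{t\ge0}$ of $\mathbb R^d$. Then
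$$G=\sum_t\chi_t\cdot(h^t\circ\sigma\circ F^t)$$
is $C^k$ and satisfies $G\circ\theta=\mathrm{id}$ on $Y$.

Put $\varepsilon(x)=x-h(f(x))$ and, with $\psi$ from Proposition 1(b), define
$$\phi=(\psi\circ\theta,\ \varepsilon,\ \varepsilon\circ f,\ \dots,\ \varepsilon\circ f^{m-1}). \tag{7}$$
By (5), $\varepsilon\circ f^m=0$ on $\mathcal X$. So **D1** holds with
$$A(z,z_0,\dots,z_{m-1})=(Bz,z_1,\dots,z_{m-1},0).$$
To define $\phi^L$, set
$$x_m=G(F^m(\psi^L(z))),\qquad x_t=z_t+h(x_{t+1})\quad(t=m-1,\dots,0),$$
and return $x_0$. At $\phi(x)$ with $x\in\mathcal X$, this recursion gives $x_t=f^t(x)$. Thus (7) is a model of dimension $\nu_k+nm$, proving part 3.

*Sufficiency of **R**.* If $\mathcal X$ is compact, then $f^m(\mathcal X)\subset\sigma(V)$ for some $m$. The smooth map $h=\sigma\circ F^{-1}\circ\theta$ satisfies (5). Part 2 now follows from (6) with $k=\infty$. ∎

**Remark 1.** Whenever a model exists, the proof identifies $\nu_k$ as the least size of the invertible part of $A$. So $\nu_k$ does not depend on the choice of $F$. For a diffeomorphism, Proposition 1(a) also determines the matrix of a minimal model up to similarity.

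## IV. Minimal Model of a Normal Form

We show that, for $C^k$ observables, the terms in $I_k$ can be removed and the remaining terms cannot. The second assertion is the harder one. A monomial outside $I_k$ may have degree much greater than $k$, so a Taylor expansion of order $k$ does not detect it.

### A. Structure of the observables

Let $\Omega$ be $\mathbb R^d$ or $\mathbb R^d\setminus\{0\}$. Let $H_w(\Omega)$ be the space of continuous functions $g$ on $\Omega$ for which $\operatorname{span}\{\mathcal K^tg:t\ge0\}$ is finite-dimensional and carries only eigenvalues of modulus $e^{-w}$. Write $\partial_l=\partial/\partial u_l$.

**Lemma 2.**

(a) *Polynomials of weight $w$ lie in $H_w$, and $H_wH_{w'}\subset H_{w+w'}$.*

(b) *If $g\in H_w$ is $C^1$, then $\partial_lg\in H_{w-\operatorname{wt}(u_l)}$.*

(c) *If $w\le0$, every element of $H_w(\mathbb R^d)$ is constant.*

(d) *If $w>0$, every element of $H_w(\mathbb R^d\setminus\{0\})$ tends to zero at the origin.*

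*Proof.* Part (a) follows from (3) and $\mathcal K(gg')=(\mathcal Kg)(\mathcal Kg')$.

For (b), let $\mathcal V$ be the finite-dimensional space of polynomial vector fields that lower weights by exactly $\omega=\operatorname{wt}(u_l)$. It contains $\partial_l$ and is preserved by $Y\mapsto\mathcal KY\mathcal K^{-1}$. A field is determined by its action on the polynomials of weights $w_1,\dots,w_r$. By (3), the eigenvalues of this conjugation therefore have modulus $e^{-(w_i-\omega)}/e^{-w_i}=e^\omega$.

Let $\mathcal G=\operatorname{span}\{\mathcal K^tg:t\ge0\}$. The chain rule gives $\mathcal K(Yg')=(\mathcal KY\mathcal K^{-1})(\mathcal Kg')$ for $g'\in\mathcal G$. So the functions $Yg'$ span an equivariant image of $\mathcal V\otimes\mathcal G$, whose eigenvalues have modulus $e^{\omega-w}$.

For (c), the sequence $g(F^t(u))-g(0)$ is a combination of sequences $t^j\zeta^t$ with $|\zeta|\ge1$. It tends to zero, so it vanishes identically.

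For (d), $\mathcal K^tg\to0$ uniformly on $\mathcal C$, and (2) applies. ∎

**Lemma 3.** *Let $\mu$ be an eigenvalue of $DF(0)$, and let $g\in C^k(\mathbb R^d)$ satisfy $(\mathcal K-\mu)^jg=0$. Then some $p\in P_\mu$ satisfies $(\mathcal K-\mu)^jp\in I_k$ and $Dp(0)=Dg(0)$ on $E_\mu$.*

*Proof.* For $k=\infty$, take the $P_\mu$ component of the Taylor series of $g$.

Let $k$ be finite. Write $P^w$ for the polynomials of weight $w$. Let $Z^w$ be the span of the functions
$$\gamma(u_{\le i})\,u^b,\qquad 1\le i\le r,\quad\gamma\in C^k,\quad\operatorname{wt}(u^b)<w-kw_i, \tag{8}$$
where $u^b$ is a monomial, possibly $1$, in coordinates of level greater than $i$.

*Step 1: every $C^k$ function $g\in H_w(\mathbb R^d)$ lies in $P^w+Z^w$.* We use induction on $r$. If $w>kw_r$, then $g$ itself has the form (8).

Otherwise, let $y$ denote the coordinates of level $r$. By Lemma 2(b) and (c), all $y$-derivatives of $g$ of order $k$ are constant. Hence
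$$g=\sum_{|b|\le k}g_b(u_{\le r-1})\,y^b .$$
By polynomial interpolation, each $g_b$ is a linear combination of restrictions of $g$ to fixed values of $y$. So $g_b$ is still $C^k$. Moreover,
$$b!\,g_b=\partial_y^bg-\sum_{c\ge b,\ c\ne b}\frac{c!}{(c-b)!}\,g_c\,y^{c-b}.$$
Lemma 2 and descending induction on $|b|$ give $g_b\in H_{w-|b|w_r}$.

If $r=1$, then $g_b$ is a constant, which must vanish unless $w=|b|w_1$. Thus $g\in P^w$. If $r>1$, apply the induction hypothesis to each $g_b$ and multiply by $y^b$.

*Step 2: $\mathcal KZ^w\subset Z^w$.* The operator $\mathcal K$ preserves functions of $u_{\le i}$. Each monomial of $\mathcal Ku^b$ has weight $\operatorname{wt}(u^b)$, so its factor in the levels above $i$ has at most that weight.

*Step 3: $P^w\cap Z^w\subset I_k$.* Let $u^a\notin I_k$ have weight $w$. For every $i$, its factor in the levels above $i$ has weight at least $w-kw_i$. That factor cannot divide the monomial $u^b$ in (8). Hence, in the sense of distributions,
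$$\partial^aZ^w=0. \tag{9}$$
On $P^w$, the operator $\partial^a$ returns $a!$ times the coefficient of $u^a$. This proves the inclusion.

Now take $w=-\log|\mu|$ and write $g=p+z$ by Step 1. By Steps 2 and 3,
$$(\mathcal K-\mu)^jp=-(\mathcal K-\mu)^jz\in I_k .$$
Applying (9) to the coordinates of weight $w$ gives $Dz(0)=0$ on $E_\mu$. Both conclusions persist when $p$ is replaced by its $P_\mu$ component. ∎

The next lemma is a version of the classical removal of resonant terms by logarithms [8]–[10].

**Lemma 4.** *For $p\in P_\mu\cap I_k$ and $j\ge1$, there is $z\in C^k(\mathbb R^d)$ with $Dz(0)=0$ and $(\mathcal K-\mu)^jz=p$.*

*Proof.* We may assume that $k$ is finite and, by linearity, that $p\in Q:=P_\mu\cap I_{k,i}$. Let $\chi$ be a smooth, compactly supported function of $u_{\le i}$, equal to $1$ near $0$. On $\{u_{\le i}\ne0\}$ define
$$\tau=\sum_{t\ge0}(\chi\circ F^t-1)+\sum_{t\ge1}\chi\circ F^{-t}.$$
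The sums are locally finite, and $\mathcal K\tau=\tau+1$. Thus $\tau$ is smooth and belongs to $H_0$ on the punctured $u_{\le i}$-space.

Let $u^a$ be a monomial in $u_{\le i}$ of weight greater than $kw_i$. By Lemma 2, all derivatives of $\tau^cu^a$ of order at most $k$ tend to zero as $u_{\le i}\to0$, for every integer $c\ge0$. So every element of $\mathbb C[\tau]Q$ extends by zero to a $C^k$ function with zero derivative at the origin.

It remains to show that $\mathcal K-\mu$ maps $\mathbb C[\tau]Q$ onto itself. Given a polynomial $\alpha$, choose a polynomial $\eta$ with $\mu(\eta(\tau+1)-\eta(\tau))=\alpha(\tau)$. For $p'\in Q$,
$$(\mathcal K-\mu)(\eta(\tau)p')=\alpha(\tau)p'+\eta(\tau+1)(\mathcal K-\mu)p'.$$
Induction on the least $c$ with $(\mathcal K-\mu)^cp'=0$ shows that $\alpha(\tau)p'$ is in the range. ∎

### B. Structure of the Koopman matrix

*Proof of Proposition 1.* (a) Extend the germ of $\psi$ to $\mathbb R^d$ by $\psi=B^{-t}\psi\circ F^t$ for large $t$, as in [6]. Let $v\in W_{\mu,j}$. Then $D\psi(0)v\in\ker(B-\mu)$.

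If a row vector $c$ satisfies $c(B-\mu)^j=0$, Lemma 3 applied to $g=c\psi$ gives $cD\psi(0)v=0$. So $D\psi(0)$ maps $W_{\mu,j}$ injectively into
$$\ker(B-\mu)\cap\operatorname{im}(B-\mu)^j .$$
The dimension of this space is the number of Jordan blocks at $\mu$ of size greater than $j$.

(b) The annihilators of the spaces $W_{\mu,j}$ form an increasing chain in $E_\mu^*$. Choose a basis adapted to this chain. By Definition 2, it consists of functionals $Dp_l(0)|_{E_\mu}$ with
$$p_l\in P_\mu,\qquad(\mathcal K-\mu)^{j_l}p_l\in I_k,\qquad\#\{l:j_l>j\}=\dim W_{\mu,j}.$$
By Lemma 4, there are $C^k$ functions $g_l=p_l-z_l$ with $Dg_l(0)=Dp_l(0)$ and $(\mathcal K-\mu)^{j_l}g_l=0$.

Collect the functions $(\mathcal K-\mu)^cg_l$, $0\le c<j_l$, over all $\mu$ and $l$. There are $\nu_k$ of them. For real $\mu$, choose $p_l$ and $z_l$ real. For a nonreal pair $\mu,\bar\mu$, make conjugate choices and take real and imaginary parts. This gives $\psi:\mathbb R^d\to\mathbb R^{\nu_k}$ with $\psi\circ F=B\psi$, where $B$ is real and has the required eigenvalues.

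The complexified kernel of $D\psi(0)$ is $DF(0)$-invariant and contains no eigenvector, so it is zero. Thus $\psi$ is an injective immersion near $0$, and hence everywhere, since $\psi=B^{-t}\psi\circ F^t$.

As $\psi(0)=0$, the function $|\psi|$ has a positive minimum on $\mathcal C$. By (2) and the stability of $B$, the map $\psi$ is proper. Its image is therefore a closed $C^k$ submanifold, and a partition of unity extends $\psi^{-1}$ to a $C^k$ map $\psi^L$ on $\mathbb R^{\nu_k}$. ∎

## V. Worst-case Dimension

In identification, $f$ is unknown when $N$ is chosen. Let $N^*(n,k)$ be the supremum of $N_k(\mathbb R^n)$ over all smooth contracting diffeomorphisms of $\mathbb R^n$. Since $I_1$ contains every nonlinear monomial, (4) gives $N^*(n,1)=n$, in agreement with [4].

**Theorem 2.** *For all $n\ge1$,*
$$N^*(n,2)=\Big\lceil\frac{2n^2}{3}\Big\rceil,\qquad N^*(n,3)=\Big\lceil\frac{9n^2-5n}{10}\Big\rceil .$$
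*For every finite $k\ge2$, with $\kappa=\lfloor k/2\rfloor$,*
$$N^*(n,k)=\frac{k^2}{4k-2\kappa}\,n^2+O_k(n),\qquad n+k\Big\lfloor\frac{(n-1)^2}4\Big\rfloor\le N^*(n,k)\le n+\frac{kn^2}3 .$$
*In particular, $N^*(n,\infty)=\infty$ for $n\ge3$.*

*Proof.* *Upper bound.* We show that every normal form on $\mathbb R^n$ satisfies
$$\nu_k\le n+kq(n-q-1)+\kappa\,\frac{q(q+1)}2\quad\text{for some integer }0\le q\le n-1. \tag{10}$$

Choose the coordinates to form Jordan chains for the linear part of $\mathcal L$. Call the generator of a chain its *head*. For a head $u$, let $t(u)$ be the largest $t$ with $\mathcal L^tu\notin I_k$.

A vector in $E_\mu$ is determined by the values on it of the heads with eigenvalue $\mu$. The heads with $t(u)<j$ vanish on $W_{\mu,j}$. Therefore
$$\nu_k\le\sum_{\text{heads }u}(t(u)+1). \tag{11}$$

By the Leibniz rule, each monomial of $\mathcal L^tu$ arises from $u$ by $t$ moves. Regard its factors as particles. A *shift* moves one particle a step along its chain. A *split* replaces one particle by at least two particles of lower levels and the same total weight.

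Let $u$ have level $i$ and chain length $\ell$, and consider a sequence of moves ending outside $I_k$. For $a<i$, let $c_a$ be the number of particles of level $a$ ever created. None of them descends from another, so they leave total weight $c_aw_a$ in the levels up to $a$. Hence $c_a\le k$.

We claim that there are at most $\kappa(i-1)$ splits. For even $k$, this holds because each split creates at least two particles.

For odd $k$, call level $a$ *full* if $c_a=k$. No split above a full level $a$ can create a particle below it, since the final weight in the levels up to $a$ would then exceed $kw_a$. List $1$, $i$ and the full levels in increasing order as $i_0<i_1<\cdots$. Splits at levels in $(i_b,i_{b+1}]$ create only particles with levels in $[i_b,i_{b+1})$. There are at most $2\kappa(i_{b+1}-i_b)+1$ such particles, and thus at most $\kappa(i_{b+1}-i_b)$ such splits. Summing over $b$ proves the claim.

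Let $q$ be the number of heads outside level $1$. At most $n-q-1$ coordinates are not heads, and a particle can shift only onto such coordinates in its own level. So there are at most $\ell-1$ shifts of the initial particle and at most $k(n-q-1)$ other shifts. Consequently $t(u)+1\le\ell$ if $i=1$, and otherwise
$$t(u)+1\le\ell+k(n-q-1)+\kappa(i-1).$$
Order these $q$ heads by level. Every level contains a head, so the $b$-th has $i-1\le b$. The chain lengths sum to $n$, and (11) gives (10).

*Lower bound.* Fix $0\le q\le n-1$ and put $\ell=n-q$. On coordinates $\xi_1,\dots,\xi_\ell,\eta_1,\dots,\eta_q$ define
$$\mathcal L\xi_1=0,\quad\mathcal L\xi_a=\xi_{a-1},\qquad\mathcal L\eta_1=\xi_\ell^k,\quad\mathcal L\eta_i=\eta_{i-1}^2\qquad(a,i\ge2). \tag{12}$$
Let $S$ multiply each $\xi_a$ by $1/2$ and $\eta_i$ by $\mu_i=2^{-\omega_i}$, where $\omega_i=k2^{i-1}$. We measure weights in units of $\log2$. Composing $S$ with the time-one map of the vector field $\mathcal L$ gives a normal form $F$.

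Let $J=DF(0)$, and let $\chi$ be a smooth cutoff equal to $1$ near $0$. The map
$$f(x)=Jx+\chi(x/\delta)(F(x)-Jx)$$
equals $F$ near $0$ and satisfies $Df=J+O(\delta)$ uniformly. For small $\delta$ it is a diffeomorphism, contracting in a constant metric. By Theorem 1, it suffices to bound $\nu_k$ from below.

The eigenvalue $1/2$ contributes $\ell$ to (4). Let $t_i$ be the greatest number of moves from $\eta_i$ that end outside $I_k$. The coefficients in (12) are nonnegative, so there is no cancellation and $\mathcal L^{t_i}\eta_i\notin I_k$.

Every nonlinear monomial of weight $\omega_i$ is reachable from $\eta_i$ by at least one move. To see this, undo the shifts, group the factors $\xi_\ell$ in sets of $k$, and then pair the factors $\eta_1,\eta_2,\dots$ in turn. The total weight $\omega_i$ guarantees the required divisibility at each stage.

By maximality of $t_i$, the operator $\mathcal L^{t_i}$ sends each such monomial into $I_k$. Hence $\mathcal L^{t_i}p\notin I_k$ for every $p\in P_{\mu_i}$ with nonzero linear part. So $\mu_i$ contributes at least $t_i+1$ to (4).

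To bound $t_i$, split $\min(2^{i-a},\kappa)$ particles $\eta_a$ for $a=i,\dots,2$. Then split one $\eta_1$, and shift each of its $k$ children $\ell-1$ times. The final weight in $\xi$ is $k$. For $2\le a\le i$, the final weight in the levels up to that of $\eta_{a-1}$ is at most $2\kappa\omega_{a-1}\le k\omega_{a-1}$. The final monomial is therefore outside $I_k$, and
$$N^*(n,k)\ge n+kq(n-q-1)+\sum_{i=1}^q\Big(1+\sum_{a=0}^{i-2}\min(2^a,\kappa)\Big). \tag{13}$$

*Optimization.* For $k=2,3$ we have $\kappa=1$, and the right sides of (10) and (13) coincide. They equal, respectively,
$$\frac{2n^2}3+\frac{9-(4n-3-6q)^2}{24},\qquad\frac{9n^2-5n}{10}+\frac{25-(6n-5-10q)^2}{40}.$$
Both are integers. At the best $q\in\{0,\dots,n-1\}$, the second summand lies in $[0,1)$. This gives the two exact formulas.

For general $k$, both right sides equal $kq(n-q)+\kappa q^2/2+O_k(n)$. Maximizing near $q=kn/(2k-\kappa)$ gives the asymptotic formula. The right side of (10) is at most
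$$n+\frac{(k(n-1)+\kappa/2)^2}{4k-2\kappa}\le n+\frac{kn^2}3,$$
and $q=\lfloor(n-1)/2\rfloor$ in (13) gives the uniform lower bound. The last assertion follows because a $C^\infty$ model is a $C^k$ model for every $k$. ∎

**Remark 2.** Applying the upper bound in dimension $d$ gives $N_k(\mathcal X)\le d+kd^2/3+n\,m_k(\mathcal X)$ for every contracting system satisfying **R**, whatever its resonances.

## VI. Continuous-time Case

Let $\dot x=f(x)$ be smooth and complete, with flow $\Phi_t$. Assume that $0$ is globally asymptotically stable and that $J=Df(0)$ is Hurwitz, as holds under contraction. A continuous-time (CT) model is defined as in Definition 1, with $\phi\circ\Phi_t=e^{tA}\phi$ and $A$ Hurwitz.

**Corollary 1.** *Let $T>0$ satisfy $T|\operatorname{Im}\lambda|<\pi$ for all eigenvalues $\lambda$ of $J$. The least dimension of a $C^k$ CT model on $\mathbb R^n$ is the resonant dimension $\nu_k$ of $\Phi_T$. Theorem 2 also holds in continuous time.*

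*Proof.* Sampling a CT model gives a DT model, which proves the lower bound.

Conversely, take the minimal model $(\phi,B)$ of $\Phi_T$ constructed above. The principal logarithm gives a real Hurwitz matrix $A=T^{-1}\log B$ with $D\phi(0)J=AD\phi(0)$. Define
$$\tilde\phi=\frac1T\int_0^Te^{-sA}\,\phi\circ\Phi_s\,ds .$$
The integrand is $T$-periodic in $s$, so $\tilde\phi\circ\Phi_t=e^{tA}\tilde\phi$. Also $D\tilde\phi(0)=D\phi(0)$. The last two paragraphs of the proof of Proposition 1, applied to $\Phi_T$, give a $C^k$ left inverse.

Finally, the normal forms built from (12) are time-one maps of the vector fields $(\log S)x+\mathcal L$. These fields can be cut off in the same way. ∎

## VII. Examples

**Example 1 (invertibility is not necessary).** The map $f(x)=\frac12\sin x$ is contracting and not injective. It satisfies (5) on $\mathbb R$ with $m=1$, taking $h$ to be a smooth extension of $\arcsin 2x$ from $f([-\frac12,\frac12])$. By (6), $N_k(\mathbb R)=2$ for every $k$.

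**Example 2 (a continuous inverse is not sufficient).** The map $f(x)=\frac12(x-\arctan x)$ is a smooth homeomorphism of $\mathbb R$ with $0\le f'<\frac12$. Here $d=0$, but no iterate is constant near $0$, so **R** fails. No $C^1$ map satisfies **D1** and **D2** near $0$, in any dimension. Thus the converse in [1, Theorem 1] needs more than continuity of $f^{-1}$.

**Example 3 (both bounds in (6) are attained).** Let $a:\mathbb R\to\mathbb R$ be a smooth bijection with $a(x)=x/2$ for $x\le\frac12$, with $0\le a'\le\frac12$, and with $a'$ vanishing only at $1$. Fix $m\ge1$, and put $b=a^{-(m-1)}(1)$ and $\mathcal X=[-1,b]^n$. Consider
$$f_1(x)=(a(x_1),x_2/2,\dots,x_n/2),\qquad f_2(x)=(a(x_1),\dots,a(x_n)).$$
Both have $\nu_k=n$ and satisfy (5) with $h(x)=2x$. Their depth is exactly $m$, since $(a^{m-1})'(b)\ne0=(a^m)'(b)$.

For $f_1$, only one component of $\varepsilon$ is nonzero. Deleting the others from (7) gives $N_k(\mathcal X)=n+m$.

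For $f_2$, any model satisfies $\operatorname{rank}A^{m-1}D\phi(x)=n$ and $A^mD\phi(x)=0$ at $x=(b,\dots,b)$. So $A$ has at least $n$ nilpotent blocks of size at least $m$, and $N_k(\mathcal X)=n+nm$.

**Example 4 (smoothness costs dimension).** Taking $n=3$ and $q=k=2$ in (12) gives
$$F(x,y,z)=\Big(\frac x2,\ \frac{y+x^2}4,\ \frac{z+y^2+x^2y+x^4/3}{16}\Big).$$
The derivation acts by $y\mapsto x^2$ and $z\mapsto y^2\mapsto2x^2y\mapsto2x^4$. For this fixed map, (4) gives:

| Observables | Nonlinear terms of these chains lying in $I_k$ | Least dimension |
|---|---|---|
| $C^1$ | all | 3 |
| $C^2$, $C^3$ | $x^4$ | 6 |
| $C^4,\dots,C^\infty$ | none | 7 |

The cubic term $x^2y$ forces a sixth observable even when the observables are only $C^2$.

## VIII. Conclusion

One local rank condition decides whether a smooth contracting map has stable Koopman models on compact invariant neighbourhoods of its equilibrium. The dimension of a model has two sources: resonances, which cost exactly $\nu_k$, and irreversible transients, which cost between $m_k$ and $nm_k$. We have not determined the exact transient cost of an individual noninvertible map, nor the lower-order terms of $N^*(n,k)$ for $k\ge4$.

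## References

[1] F. Fan, B. Yi, D. Rye, G. Shi and I. R. Manchester. Learning stable Koopman embeddings. arXiv:2110.06509, 2021.

[2] F. Fan, B. Yi, D. Rye, G. Shi and I. R. Manchester. Learning stable Koopman embeddings for identification and control. arXiv:2401.08153.

[3] B. Yi and I. R. Manchester. On the equivalence of contraction and Koopman approaches for nonlinear stability and control. *IEEE Trans. Automat. Control*, 69, 2024.

[4] P. Hartman. On local homeomorphisms of Euclidean spaces. *Bol. Soc. Mat. Mexicana*, 5, 1960.

[5] S. Sternberg. Local contractions and a theorem of Poincaré. *Amer. J. Math.*, 79, 1957.

[6] Y. Lan and I. Mezić. Linearization in the large of nonlinear systems and Koopman operator spectrum. *Physica D*, 242, 2013.

[7] M. D. Kvalheim and S. Revzen. Existence and uniqueness of global Koopman eigenfunctions for stable fixed points and periodic orbits. *Physica D*, 425, 2021.

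[8] V. A. Kondratiev and V. S. Samovol. The linearization of an autonomous system in the neighborhood of a "node"-type singular point. *Math. Notes*, 14:1037–1042, 1973.

[9] I. U. Bronstein and A. Ya. Kopanskii. *Smooth Invariant Manifolds and Normal Forms*. World Scientific, 1994.

[10] F. Kogelbauer and R. de la Llave. Existence and regularity of stable resonant spectral submanifolds and linearization maps. arXiv:2609.18236, 2026.

[11] M. D. Kvalheim and P. Arathoon. Linearizability of flows by embeddings. arXiv:2305.18288.

[12] G. Gaeta. Resonant normal forms as constrained linear systems. *Modern Phys. Lett. A*, 17, 2002.

[13] M.-A. Belabbas. Visible and hidden observables in super-linearization. arXiv:2211.02739.

[14] S. A. Burden, S. Revzen and S. S. Sastry. Model reduction near periodic orbits of hybrid dynamical systems. *IEEE Trans. Automat. Control*, 60, 2015.

[15] K.-T. Kim and J.-C. Yoccoz. CR manifolds admitting a CR contraction. arXiv:0807.0482.
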